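\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\alg}{\textup{\texttt{R-ed-UCB}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bmu}{\bm{\mu}}

\title{Rising Rested Bandits:\\ A Short Regret Analysis from One Pull per Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns stochastic Multi-Armed Bandits (MABs) in which the expected
reward of an arm is a non-decreasing and concave function of its number of pulls.
We give a short proof of the regret bound of the \alg{} algorithm, as stated by
Fiandri, Metelli, and Trov\`o, which consists of an
$\widetilde{\mathcal O}(T^{2/3})$ term and an instance-dependent term. The known
proof bounds the regret of every pull and then estimates the resulting sums. We
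use a single pull of each arm, so these sums never arise. The argument covers the
unmodified algorithm over its whole range of parameters. It also gives a somewhat
stronger bound, in which the sum defining the instance-dependent term is replaced
by a maximum.
\end{abstract}

\section{Introduction}

In a stochastic MAB~\cite{LS20}, a learner repeatedly pulls one of $K$ arms and
sees a noisy reward from that arm only. In many applications, an arm improves with
use. For example, a learning algorithm becomes more accurate with each sample it
receives, although by less and less. \emph{Rising rested} bandits~\cite{HKR16,MTPR22}
model this effect through expected rewards that are non-decreasing and concave in
the number of pulls.

In this model, past rewards understate what an arm can deliver. The \alg{}
algorithm~\cite{MTPR22,FMT24} therefore extrapolates the recent rewards of each arm
along a line and adds a confidence width. Its regret bound is the main guarantee of
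Fiandri et al.~\cite{FMT24}. Their proof charges each pull with its own
extrapolation bias and its own width, and the work then goes into adding up these
charges.

We avoid this summation. The reward of the optimal policy never decreases, so an
upper bound on it obtained at a late pull of an arm is also valid at all the earlier
pulls of that arm. Hence, each arm needs one bias and one width. The only extra cost
is the arm's own growth between the earlier pulls and the late one, and this cost is
bounded by a telescoping sum.

\paragraph{Original Contribution}
We revisit the regret analysis of stochastic rising rested bandits. In detail:
\begin{itemize}
\item we give a short, self-contained proof of the regret bound of \alg{}
(Theorem~\ref{thr:main}), all of which is in Appendices~\ref{apx:setting}
and~\ref{apx:alg};
\item we show that the proof yields a bound with no free exponent, which removes a
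factor $\log T$ from the rate reported in~\cite{FMT24} for polynomially decaying
increments;
\item as a complement, we shorten the derivation of the minimax lower bounds
of~\cite{FMT24} for concave arms (Theorem~\ref{thr:lb}).
\end{itemize}

\section{Related Works}

We review the results that we reprove and the sources of the ideas that we use.

\paragraph{Rising Bandits}
Heidari et al.~\cite{HKR16} studied the noiseless problem and showed that a constant
policy is optimal. \alg{} and its regret bound originate in Metelli et
al.~\cite{MTPR22}. Fiandri et al.~\cite{FMT24} present them together with lower
bounds. Theirs is the simplest proof of the bound that we know of, and it is our term
of comparison. From these two works we keep the proofs that the index is optimistic
and concentrated, which make up our Lemma~\ref{lemma:good}, and the hard instances of
Section~\ref{sec:lb}.

\paragraph{Extensions of Rising Bandits}
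The same index has been applied to graph-triggered arms by Genalti et al.~\cite{G26}
and to combinatorial actions by Song et al.~\cite{S24}. Both express their guarantees
through the cumulative increment of~\cite{MTPR22}, and the polynomial rate
in~\cite{S24} carries a logarithmic factor as well. Amichay and Mansour~\cite{AM25}
treat linear expected rewards with different algorithms.

\paragraph{Last-Pull Arguments}
Bounding the regret of an arm by looking at its last pull is a textbook device for
stationary bandits~\cite{Sli19}. Seznec et al.~\cite{SLCLV19} use it for rotting
bandits, where they select the last excess pull made under a favorable event, and we
borrow this way of handling unfavorable rounds. A last-call argument also appears in
the rested-UCB lemma of Ai et al.~\cite{ASZ26}. What we add is
Lemma~\ref{lemma:one}, which makes the device work when both the arm and the
benchmark rise.

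\section{Problem Setting}\label{sec:setting}

Let $[K]:=\{1,\dots,K\}$ be the set of arms and $T$ the horizon. We represent a
rested MAB by a table of independent rewards $(X_{i,n})_{i\in[K],n\ge1}$, where
$X_{i,n}$ is returned by the $n$-th pull of arm $i$. Its mean $\mu_i(n)$ lies in
$[0,1]$, and $\E[e^{\lambda(X_{i,n}-\mu_i(n))}]\le e^{\sigma^2\lambda^2/2}$ for all
real $\lambda$. We write $I_t$ for the arm pulled at round $t$ and $N_{i,t}$ for the
number of pulls of arm $i$ in rounds $1,\dots,t$.

\paragraph{Rising Bandits}
Let $\gamma_i(n):=\mu_i(n+1)-\mu_i(n)$ denote the \emph{increments}. The following
condition holds throughout.

\begin{ass}[Non-Decreasing and Concave Expected Rewards]
For all $i\in[K]$ and $n\ge1$, we have $\gamma_i(n)\ge\gamma_i(n+1)\ge0$.
\end{ass}

\paragraph{Learning Problem}
A policy $\pi$ chooses $I_t$ from the past observations. Its value is
$\E[\sum_{t=1}^T\mu_{I_t}(N_{I_t,t})]$, and its \emph{regret} $R_{\bmu}(\pi,T)$ is the
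amount by which this falls short of the best value of any policy.

\paragraph{Problem Characterization}
For $M\in[T]$ and $q\in[0,1]$, the \emph{cumulative increment} of~\cite{MTPR22,FMT24}
is:
\[
\Upsilon_{\bmu}(M,q):=\sum_{l=1}^{M-1}\max_{i\in[K]}\gamma_i(l)^q .
\]
Our proof leads to a different quantity, which we call the \emph{peak increment}:
\[
W_{\bmu}(M):=\max_{i\in[K],\,l\in[M]} l\,g_i(l),
\qquad\text{where}\quad g_i(l):=\min\{1,T\gamma_i(l)\}.
\]
The usual comparison between the weak and the strong $\ell^1$ norm relates the two.

\begin{lemma}[Peak and Cumulative Increment]\label{lemma:peak}
For every $q\in[0,1]$, we have $W_{\bmu}(M)\le 1+T^q\Upsilon_{\bmu}(M,q)$. If $M\ge2$,
we also have $W_{\bmu}(M)\le 2T^q\Upsilon_{\bmu}(M,q)$.
\end{lemma}

\paragraph{Optimal Policy}
Let $\overline\mu_i:=\frac1T\sum_{n=1}^T\mu_i(n)$, let $\star$ be an arm maximizing
$\overline\mu_i$, and set:
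\[
r_t:=\mu_\star(t)-\mu_{I_t}(N_{I_t,t})\le1 .
\]

\begin{lemma}[\cite{HKR16,FMT24}]\label{lemma:opt}
Always pulling $\star$ is optimal, and every policy $\pi$ satisfies:
\[
R_{\bmu}(\pi,T)=\E\Big[\sum_{t=1}^T r_t\Big]
\ge\sum_{i\in[K]}(\overline\mu_\star-\overline\mu_i)\,\E[N_{i,T}].
\]
\end{lemma}

\section{Lower Bounds for Regret Minimization}\label{sec:lb}

Before analyzing the algorithm, we recall what no policy can avoid. This section is
not needed for the proof of the upper bound.

\begin{thr}[Lower Bounds, after~\cite{FMT24}]\label{thr:lb}
Let $m$ be an integer with $1\le m\le T/2$. There are two $2$-armed rising instances
$\bmu^A,\bmu^B$, which agree on the first $m$ pulls of each arm, such that every
policy $\pi$ satisfies:
\[
\max_{\bmu\in\{\bmu^A,\bmu^B\}}R_{\bmu}(\pi,T)\ge
\begin{cases}
m/32 & \text{for deterministic rewards},\\
(m+\lfloor T^{2/3}\rfloor)/64 & \text{for unit-variance Normal rewards}.
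\end{cases}
\]
\end{thr}

The choices $m=\lfloor T/2\rfloor$ and $m=\lfloor T^b\rfloor\le T/2$, with
$b\in[0,1)$, give the bounds $\lfloor T/64\rfloor$, $\lfloor T^b/32\rfloor$, and
$\lfloor T^b+T^{2/3}\rfloor/(64\sqrt e)$ of~\cite{FMT24}. For the last one, note that
$\lfloor T^b+T^{2/3}\rfloor\le\frac32(m+\lfloor T^{2/3}\rfloor)$ and
$\frac32<\sqrt e$. The proof is short because it compares the laws of the reward
tables, which are product measures, instead of the laws of the histories.

\section{The \alg{} Algorithm}\label{sec:alg}

In this section, we recall the algorithm (Section~\ref{sec:index}) and analyze its
regret (Section~\ref{sec:regret}).

\subsection{Exploration Index}\label{sec:index}

The algorithm has two parameters, $\epsilon\in(0,1/2)$ and $\alpha>2$. For an arm $i$
pulled $n<t$ times before round $t$, it uses a window of size
$h=\lfloor\epsilon n\rfloor$. If $h\ge1$, the estimator and the width at confidence
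level $\delta_t=t^{-\alpha}$ are:
\begin{align*}
\widehat\mu_i(n,t)&:=\frac1h\sum_{l=n-h+1}^{n}
\Big(X_{i,l}+(t-l)\,\frac{X_{i,l}-X_{i,l-h}}{h}\Big),\\
\beta(n,t)&:=\sigma\,(t-n+h-1)\sqrt{\frac{10\alpha\log t}{h^3}} .
\end{align*}
If $h=0$, both are $+\infty$. At round $t$, \alg{} pulls an arm with the largest index
$B_i(t):=\widehat\mu_i(N_{i,t-1},t)+\beta(N_{i,t-1},t)$, breaking ties arbitrarily.

\subsection{Regret Analysis}\label{sec:regret}

From now on, we abbreviate:
\[
\rho:=1-2\epsilon,\qquad M:=\Big\lceil\frac{\rho T}{K}\Big\rceil,\qquad
W:=W_{\bmu}(M),\qquad C:=(2\sigma T)^{\frac23}(10\alpha\log T)^{\frac13}.
\]
Consider a round $t$, and put $i=I_t$, $N=N_{i,t}$, and $k=\lceil\rho N\rceil$. We
call the round \emph{good} if:
\begin{equation}\label{eq:good}
\mu_\star(t)\le
\underbrace{\mu_i(k)+T\gamma_i(k)}_{\text{(extrapolation from pull $k$)}}
+\underbrace{2\beta(N-1,t)}_{\text{(noise)}},
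\end{equation}
and \emph{bad} otherwise. The first lemma is the standard optimism argument.

\begin{lemma}[Few Bad Rounds]\label{lemma:good}
Under \alg{}, the expected number of bad rounds is at most $2K/(\alpha-2)$.
\end{lemma}

The second lemma is deterministic. It states that one good round accounts for the
whole past of the pulled arm, including its bad rounds.

\begin{lemma}[One Pull per Arm]\label{lemma:one}
If the $N$-th pull of arm $i$ occurs at a good round $\tau\in[T]$, then:
\[
\sum_{t\le\tau:\,I_t=i}r_t\le
1+\frac{1+C}{\epsilon}+\frac{3W}{\rho}\Big\lceil\frac{KN}{T}\Big\rceil .
\]
\end{lemma}

Applying it to the last good round of each arm gives the main result.

\begin{thr}[Regret of \alg{}]\label{thr:main}
Let $T\ge1$, $\epsilon\in(0,1/2)$, $\alpha>2$, and
$c_0:=K\big(1+\frac1\epsilon+\frac{2}{\alpha-2}\big)$. Then:
\begin{equation}\label{eq:peak}
R_{\bmu}(\alg,T)\le c_0+\frac{KC}{\epsilon}+\frac{6KW}{\rho}.
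\end{equation}
Consequently, for every $q\in[0,1]$ and $T>K/(1-2\epsilon)$:
\begin{equation}\label{eq:main}
R_{\bmu}(\alg,T)\le c_0
+\frac K\epsilon(2\sigma T)^{\frac23}(10\alpha\log T)^{\frac13}
+\frac{12KT^q}{1-2\epsilon}\,
\Upsilon_{\bmu}\Big(\Big\lceil(1-2\epsilon)\frac TK\Big\rceil,q\Big).
\end{equation}
For the remaining horizons, the regret is at most $T\le K/(1-2\epsilon)$.
\end{thr}

We make three comments. First, \eqref{eq:main} is the bound of~\cite{FMT24}, whose
$\mathcal O(\cdot)$ notation likewise omits an additive term of the order of $c_0$.
Compared with the constants at the end of their proof, ours is three times smaller in
the noise term and at most twelve times larger in the last term. Their proof sums the
biases with a re-indexing lemma for floors and an exchange argument over the
allocations of pulls. It sums the widths by locating the pull at which they drop below
$1$ and integrating the tail. Lemma~\ref{lemma:one} replaces all of these steps.

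Second, \eqref{eq:peak} requires no optimization over $q$. If
$\gamma_i(l)\le l^{-c}$ with $c\ge1$, then $l\,g_i(l)\le l\,(Tl^{-c})^{1/c}=T^{1/c}$.
The instance-dependent term is thus of order $KT^{1/c}$, whereas the best choice of
$q$ gives $KT^{1/c}\log T$~\cite{FMT24}.

Third, the horizons $T\le K/(1-2\epsilon)$ cost only an additive term that does not
depend on $T$, but they must be set apart if the constants are to be uniform in
$\epsilon$. Take $K=2$, $\sigma=1$, $\alpha=3$, and $\epsilon=\frac12-\frac1T$. Then
$M=1$ and $\Upsilon_{\bmu}(M,q)=0$ for every instance, while Theorem~\ref{thr:lb}
forces linear regret on some instance.

\section{Conclusions and Future Works}

We proved the regret bound of \alg{} for stochastic rising rested bandits by examining
one pull of each arm. The proof shows that the instance matters only through its peak
increment. We also gave a short derivation of the minimax lower bounds for concave
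arms. We did not revisit the other statements of~\cite{FMT24}, namely the bound for
their noiseless index and the non-concave and $\Upsilon_{\bmu}$-dependent lower
bounds. A natural next step is to ask whether one pull per arm also suffices in the
graph-triggered and combinatorial models~\cite{G26,S24}.

\appendix

\section{Proofs and Derivations}

We prove the statements in the order in which they appear. We use twice that
$\min\{1,x\}\le x^p$ for $x\ge0$ and $p\in[0,1]$.

\subsection{Proofs of Section~\ref{sec:setting}}\label{apx:setting}

\begin{proof}[Proof of Lemma~\ref{lemma:peak}]
The sequence $g_i$ is non-increasing and $g_i(j)\le T^q\gamma_i(j)^q$. So, for
$l\le M$:
\[
l\,g_i(l)\le\sum_{j=1}^{M}g_i(j)\le T^q\Upsilon_{\bmu}(M,q)+g_i(M).
\]
We always have $g_i(M)\le1$. If $M\ge2$, then
$g_i(M)\le g_i(1)\le T^q\Upsilon_{\bmu}(M,q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:opt}]
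Monotonicity gives $\sum_{n=1}^N\mu_i(n)\le N\overline\mu_i$ for $N\le T$. Hence the
value of any policy is at most
$\sum_i\overline\mu_i\E[N_{i,T}]\le T\overline\mu_\star$. Always pulling $\star$
attains $T\overline\mu_\star=\sum_{t=1}^T\mu_\star(t)$, and the claims follow.
\end{proof}

\subsection{Proofs of Section~\ref{sec:lb}}

\begin{proof}[Proof of Theorem~\ref{thr:lb}]
Let $\mu^A_2(n)=\min\{n,m\}/T$ and $\mu^B_2(n)=\min\{n,T\}/T$. Their averages over
$[T]$ differ by $T^{-2}\sum_{j=1}^{T-m}j\ge1/8$. In both instances, let the mean of
arm $1$ be constant and equal to the midpoint of these averages.

For $\tau\in[T]$, the variable $Z:=N_{2,\tau}/\tau\in[0,1]$ depends on the table only
through $(X_{i,n})_{i\in[2],n\le\tau}$. Let $d$ be the total variation distance
between the two laws of this array. By Lemma~\ref{lemma:opt}:
\[
R_{\bmu^A}(\pi,T)+R_{\bmu^B}(\pi,T)\ge\frac{\tau}{16}\big(\E_A[Z]+1-\E_B[Z]\big)
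\ge\frac{\tau}{16}(1-d).
\]
For deterministic rewards, take $\tau=m$, so that $d=0$. For Normal rewards, take
$\tau=m+s$ with $s=\lfloor T^{2/3}\rfloor$. This integer is at most $T$, because
$T^{2/3}=(\frac{3T}4\cdot\frac{3T}4\cdot\frac{16}9)^{1/3}\le\frac T2+\frac{16}{27}$ by
the AM--GM inequality. The two Gaussian arrays have divergence
$\mathrm{KL}=\frac12\sum_{j=1}^s(j/T)^2\le\frac12$, so Pinsker's inequality
$d\le\sqrt{\mathrm{KL}/2}$ gives $d\le\frac12$. In both cases, the larger regret is at
least half of the sum.
\end{proof}

\subsection{Proofs of Section~\ref{sec:alg}}\label{apx:alg}

The only outside fact that we need is the subgaussian tail
bound~\cite[Chapter~5]{LS20}. If the $\xi_j$ are independent, centered, and
$\sigma^2$-subgaussian, and the real weights $w_j$ satisfy $\sum_jw_j^2\le v$, then
for all $u\ge0$:
\begin{equation}\label{eq:tail}
\Pr\Big(\Big|\sum_jw_j\xi_j\Big|>\sigma\sqrt{2vu}\Big)\le2e^{-u}.
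\end{equation}

\begin{proof}[Proof of Lemma~\ref{lemma:good}]
Fix an arm $i$ and integers $n<t\le T$ with $h=\lfloor\epsilon n\rfloor\ge1$. Let
$k=\lceil\rho(n+1)\rceil$ and $\widetilde\mu_i(n,t):=\E[\widehat\mu_i(n,t)]$. Each $l$
in the window satisfies $l-h\ge n+1-2h\ge\rho(n+1)$, and hence $l-h\ge k$. The slope
$s_l:=(\mu_i(l)-\mu_i(l-h))/h$ is the average of
$\gamma_i(l-h),\dots,\gamma_i(l-1)$, so $\gamma_i(l)\le s_l\le\gamma_i(k)$. By
concavity:
\[
\mu_i(t)\le\mu_i(l)+(t-l)s_l\le\mu_i(k)+(t-k)\gamma_i(k).
\]
Averaging over the window, we obtain:
\begin{equation}\label{eq:sandwich}
\mu_i(t)\le\widetilde\mu_i(n,t)\le\mu_i(k)+T\gamma_i(k).
\end{equation}

Let $D:=t-n+h-1$, which is at least $h$ and at least $t-l$. The estimator is a linear
combination of $2h$ distinct entries of the table. In absolute value, $h$ of the
weights are at most $2D/h^2$ and the others are at most $D/h^2$.
Thus,~\eqref{eq:tail} with $v=5D^2/h^3$ and $u=\alpha\log t$ shows that
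\begin{equation}\label{eq:conc}
|\widehat\mu_i(n,t)-\widetilde\mu_i(n,t)|\le\beta(n,t)
\end{equation}
fails with probability at most $2t^{-\alpha}$.

Now fix $t$, and suppose that~\eqref{eq:conc} holds for all such pairs $(i,n)$, of
which there are at most $Kt$. Let $i=I_t$ and $n=N_{i,t-1}$. If
$\lfloor\epsilon n\rfloor=0$, the round is good because $\beta(n,t)=+\infty$.
Otherwise, $B_\star(t)\le B_i(t)<+\infty$, so both arms have non-empty windows.
By~\eqref{eq:sandwich} and~\eqref{eq:conc}:
\[
\mu_\star(t)\le B_\star(t)\le B_i(t)\le\mu_i(k)+T\gamma_i(k)+2\beta(n,t),
\]
and the round is again good. Since round $1$ is always good, the expected number of
bad rounds is at most $\sum_{t\ge2}2Kt^{1-\alpha}\le2K/(\alpha-2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:one}]
Let $k=\lceil\rho N\rceil\le N$ and $\beta=\beta(N-1,\tau)$. We use in turn that
$\mu_\star$ is non-decreasing, that $\mu_i$ is non-decreasing, and~\eqref{eq:good}
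together with $\mu_\star(\tau)-\mu_i(k)\le1$:
\begin{align*}
\sum_{t\le\tau:\,I_t=i}r_t
&\le\sum_{j=1}^N\big(\mu_\star(\tau)-\mu_i(j)\big)\\
&\le N\big(\mu_\star(\tau)-\mu_i(k)\big)+\sum_{j=1}^{k-1}\big(\mu_i(k)-\mu_i(j)\big)\\
&\le\underbrace{N\min\{1,2\beta\}}_{\text{(a)}}
+\underbrace{N g_i(k)}_{\text{(b)}}
+\underbrace{\sum_{l=1}^{k-1}l\,\gamma_i(l)}_{\text{(c)}} .
\end{align*}

For (a), let $h=\lfloor\epsilon(N-1)\rfloor$. If $h\ge1$, then
$2\beta\le(C/h)^{3/2}$, and so $h\min\{1,2\beta\}\le h(2\beta)^{2/3}\le C$. The bound
$h\min\{1,2\beta\}\le C$ is trivial for $h=0$. Since $N\le1+(1+h)/\epsilon$, we get:
\[
\text{(a)}\le1+\frac{1+C}{\epsilon}.
\]

For the other two terms, let $a=\lceil KN/T\rceil$. The integer $aM$ is at least
$\rho N$, so $k\le aM$. It follows that:
\[
l\,g_i(l)\le aW\qquad\text{for all } l\le k .
\]
Indeed, this holds by definition for $l\le M$, and $l\,g_i(l)\le aM g_i(M)$ for
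$M<l\le k$. Since $N\le k/\rho$, the case $l=k$ gives $\text{(b)}\le aW/\rho$.

Finally, $\gamma_i(l)\le g_i(l)\big(\gamma_i(l)+\frac1T\big)$, because $g_i(l)$ equals
either $1$ or $T\gamma_i(l)$. Therefore:
\[
\text{(c)}\le aW\sum_{l=1}^{k-1}\Big(\gamma_i(l)+\frac1T\Big)
=aW\Big(\mu_i(k)-\mu_i(1)+\frac{k-1}{T}\Big)\le2aW .
\]
Adding the three bounds and using $\rho\le1$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:main}]
For each arm $i$ that is pulled at some good round, apply Lemma~\ref{lemma:one} to the
last such round, and let $N_i$ be the corresponding number of pulls. Since
$\sum_iN_i\le T$, we have $\sum_i\lceil KN_i/T\rceil\le2K$. Every round not covered in
this way is bad and has $r_t\le1$. Hence:
\[
\sum_{t=1}^Tr_t\le K\Big(1+\frac{1+C}{\epsilon}\Big)+\frac{6KW}{\rho}
+\#\{\text{bad rounds}\}.
\]
Taking expectations and using Lemmas~\ref{lemma:opt} and~\ref{lemma:good}
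gives~\eqref{eq:peak}. If $T>K/\rho$, then $M\ge2$, and Lemma~\ref{lemma:peak}
turns~\eqref{eq:peak} into~\eqref{eq:main}. The last statement follows from
$r_t\le1$.
\end{proof}

\end{document}
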